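# The Exact Smoothness Condition for Stochastic Equicontinuity of Non-Smooth Criterion Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Linton and Van Keilegom derive stochastic equicontinuity for a criterion with $L_2$-continuity exponent $s$ from an entropy integral. We determine how far this condition can be weakened. The data are i.i.d., $0<s<1$, and the nuisance class consists of functions on $[0,1]^d$ whose $k$th derivatives have a given concave modulus of continuity. We give an integral test that is sufficient for all criteria of exponent $s$. It is necessary, at interior points of the class, for each criterion whose exponent is exactly $s$. The test coincides with the entropy condition unless $k=d/(2s)$, when it is strictly weaker. On the Hölder ball of order $d/(2s)$, the empirical process of a bounded criterion of exact exponent $s$ has order $(\log n)^{1-s/2}$ if $d/(2s)$ is an integer, and $\log n$ otherwise. For the hit rate this gives $(\log n)^{3/4}$ in every dimension. The same order holds for convex sets under the uniform law on $[0,1]^3$.

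## 1 Introduction

This note asks how smooth a nuisance function must be when it sits inside a non-smooth criterion. In the theory of Chen, Linton and Van Keilegom (2002), henceforth CLV, this matters for stochastic equicontinuity. Their Theorem 3 obtains that property from local $L_2$-continuity of the criterion, with exponent $s$, together with

$$\int_0^\infty\sqrt{\log N(\varepsilon^{1/s},\mathcal H,\|\cdot\|_\infty)}\,d\varepsilon<\infty. \tag{1}$$

For a Hölder ball of order $\alpha$ in $d$ variables, (1) says that $\alpha>\alpha_*:=d/(2s)$.

Two examples show that the boundary of this condition is not exotic. CLV's hit rate counts how often a fitted price lies between two quotes. It has $s=1/2$ and $\alpha_*=d$, so in their bond application a Lipschitz discount function lies exactly on the boundary. A count of the observations below a concave frontier with two inputs also lies on the boundary. It leads to the class of convex sets in $\mathbb R^3$.

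Borderline classes of sets were studied by Dudley (1982). For subgraphs of order $d$ in $d$ variables, and for convex sets in $\mathbb R^3$, he showed that the empirical process is at least of order $(\log n)^{1/2-o(1)}$. Bracketing gives the upper bound $\log n$. For subgraphs in the plane the true order is $(\log n)^{3/4}$ [Shor (1986), Rhee and Talagrand (1988), Leighton and Shor (1989)]. We know of no matching bounds for $d\ge2$ or for convex sets in $\mathbb R^3$, and of no necessary and sufficient version of (1) for the classes considered here. Escanciano and Gazzei (2026) give a recent example in which equicontinuity fails when smoothness is not imposed.

We supply these results for $0<s<1$. Among classes defined by a modulus of continuity for the $k$th derivatives, (1) cannot be weakened at all unless $k=\alpha_*$. In that case we find the exact improvement. Since $\alpha_*$ is an integer whenever $s=1/2$, the exceptional case is the relevant one for the hit rate.

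The proofs borrow several ideas:

- The upper bounds use bracketing with cells of unequal size [Ossiander (1987), Andersen, Giné, Ossiander and Zinn (1988)].
- The gain over entropy is the ellipsoid phenomenon of Talagrand (2014, Chapter 4), used here in the supremum norm in the spirit of Birman and Solomjak (1967).
- The lower bounds extend the planar construction in which refinement stops where the slope becomes large [Shor (1986)].
- The reduction of convex sets to smooth functions follows an idea of Bronshtein (1976).

Integral tests of a similar kind occur for the absolute convergence of multiple Fourier series [Nowak (1984)].

Section 2 describes the setting and Section 3 states the theorems. Section 4 treats the two examples. All proofs are in the Appendix.

## 2 The Criterion Functions and the Nuisance Classes

Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$, and write $\mathbb G_n=\sqrt n(P_n-P)$. Let $\Theta$ be a compact Euclidean set. The criterion $m(z,\theta,h)$ is real valued and square integrable for each $(\theta,h)\in\Theta\times\mathcal H$. Vector criteria are treated componentwise. Suprema are assumed measurable.

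Let $k\ge0$ be an integer. Let $w$ be continuous, concave and nondecreasing, with $w(0)=0$ and $w(t)>0$ for $t>0$. The class $C_B^{k,w}$ consists of the functions $h$ on $[0,1]^d$ with

$$|D^ah|\le B\quad(|a|\le k),\qquad |D^ah(x)-D^ah(x')|\le Bw(\|x-x'\|)\quad(|a|=k).$$

We call $h_o$ *interior* if it belongs to $C_{B'}^{k,w}$ for some $B'<B$. The Hölder ball $C_B^\alpha$ is the case $k<\alpha\le k+1$, $w(t)=t^{\alpha-k}$. Up to an equivalent norm, it is the ball in CLV's Remark 3.

The classical entropy estimates [Lorentz (1966)] are

$$\log N(Ct^kw(t))\le Ct^{-d},\qquad \log N(ct^kw(t))\ge ct^{-d}\qquad(0<t\le1). \tag{2}$$

For $C_B^{k,w}$, condition (1) is therefore equivalent to

$$\int_0^{1/2}\{t^{k-\alpha_*}w(t)\}^s\,\frac{dt}{t}<\infty. \tag{3}$$

**Definition 1:** The criterion is *of order $s$* if there are $K,s_1>0$ such that, for all $(\theta,h)$ and all $\delta_1,\delta\ge0$,

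$$\Big\|\sup_{\|\theta'-\theta\|\le\delta_1,\ \|h'-h\|_\infty\le\delta}|m(\cdot,\theta',h')-m(\cdot,\theta,h)|\Big\|_{L_2(P)}\le K(\delta_1^{s_1}+\delta^s). \tag{4}$$

It is *exactly of order $s$* if, in addition, there is $c>0$ such that for all $h,h'\in\mathcal H$ in a supremum norm neighborhood of $h_o$,

$$E|m(Z,\theta_o,h)-m(Z,\theta_o,h')|^2\ge c\int|h-h'|^{2s}dx. \tag{5}$$

**Remark 1:** (i) Conditions 1 and 2 of CLV's Theorem 3 imply (4). The criterion may depend on the whole function $h$, and not only on $h(X)$.

(ii) Bounded criteria exactly of order $s$ exist for every $s\in(0,1)$. Let $(X,Y)$ be uniform on $[0,1]^{d+1}$ and put $m=\chi(Y-h(X))-\theta$, where $\chi(y)=\sum_{j\ge0}2^{-js}\cos(2^{j+1}\pi y)$. This function is Hölder continuous of order $s$. For $|u|\le1/2$,

$$\int_0^1|\chi(y+u)-\chi(y)|^2dy=2\sum_j4^{-js}\sin^2(2^j\pi u)\ge c|u|^{2s}.$$

Write $\nu_n(\theta,h)=\mathbb G_nm(\cdot,\theta,h)$ and

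$$\Omega_n(\delta)=\sup_{\|\theta-\theta_o\|\le\delta,\ \|h-h_o\|_\infty\le\delta}|\nu_n(\theta,h)-\nu_n(\theta_o,h_o)|.$$

Condition 5′ of CLV's asymptotic normality theorem is

$$\Omega_n(\delta_n)=o_p(1)\quad\text{for every sequence }\delta_n\to0. \tag{SE}$$

## 3 The Main Results

### 3.1 A necessary and sufficient condition

**Theorem 1.** *Suppose that $0<s<1$ and $\mathcal H=C_B^{k,w}$. If $k\ne\alpha_*$, let $I$ be the integral in (3). If $k=\alpha_*$, let*

$$I=\int_0^{1/2}\bigg\{\frac{w(t)}{\sqrt{\log(1/t)}}\bigg\}^s\,\frac{dt}{t}.$$

*(i) If $I<\infty$ and $m$ is of order $s$, then $\{m(\cdot,\theta,h):\theta\in\Theta,h\in\mathcal H\}$ is $P$-Donsker and (SE) holds.*

*(ii) If $I=\infty$, $h_o$ is interior and $m$ is exactly of order $s$, then (SE) fails.*

**Remark 2:** (i) Let $k=\alpha_*$ and $w(t)=\{\log(1/t)\}^{-\kappa}$ near zero. CLV's condition is $\kappa>1/s$, while the exact condition is $\kappa>1/s-1/2$.

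(ii) The integers are special for the following reason. At the critical smoothness, the entropy integral allows each scale to use its full amplitude. When $\alpha_*$ is an integer, the contributions of all scales to the $\alpha_*$th derivative are nearly orthogonal, and their sum must stay bounded. Thus $J$ scales can each use only a fraction $J^{-1/2}$ of that amplitude.

### 3.2 The size of the process at the threshold

Put

$$\ell_n=\begin{cases}(\log n)^{1-s/2}&\text{if }\alpha_*\text{ is an integer},\\ \log n&\text{otherwise}.\end{cases}$$

**Theorem 2.** *Suppose that $0<s<1$ and $\mathcal H=C_B^{\alpha_*}$.*

*(i) If $m$ is of order $s$, then $E\Omega_n(\delta)\le C\ell_n$ for all $\delta>0$ and $n\ge2$.*

*(ii) Suppose that $h_o$ is interior, that $m$ is bounded and exactly of order $s$, and that $0<b<1/(4s)$. Then $E\Omega_n(\delta)\ge c\ell_n$ for all large $n$ and all $\delta\ge n^{-b}$.*

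*The positive constants do not depend on $n$ or $\delta$. With other constants, both bounds hold for $\Omega_n(\delta)$ itself with probability tending to one.*

**Remark 3:** (i) Since $1/(4s)>1/4$, restricting attention to a neighborhood of radius $n^{-1/4}$ does not reduce the order of the process.

(ii) Take $m=1(Y\le h(X))$ with $(X,Y)$ uniform on $[0,1]^{d+1}$, and let $h_o$ be a small positive constant. This gives the order $(\log n)^{3/4}$ for Dudley's borderline subgraph classes in every dimension.

## 4 Two Examples

Consider first CLV's hit rate, with $d$ covariates. One observes $X$ and the quotes $p_L=h_o(X)+\varepsilon-\eta_1$ and $p_U=h_o(X)+\varepsilon+\eta_2$. The criterion is $m=1(p_L\le h(X)\le p_U)-\theta$, with $\Theta=[0,1]$. The parameter and its estimator are

$$\theta_o=\Pr(p_L\le h_o(X)\le p_U),\qquad \widehat\theta=\frac1n\sum_{i=1}^n1(p_{Li}\le\widehat h(X_i)\le p_{Ui}).$$

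**Proposition 1.** *Suppose that:*

1. *$X,\varepsilon,\eta_1,\eta_2$ are independent, $X$ is uniform on $[0,1]^d$, and $\eta_1,\eta_2>0$.*
2. *$\varepsilon$ has an everywhere positive density with a bounded derivative.*
3. *$h_o$ is interior to $\mathcal H$.*

*Then: (i) for $\mathcal H=C_B^{k,w}$, (SE) holds if and only if either $k>d$, or $k=d$ and*

$$\int_0^{1/2}\frac{\sqrt{w(t)}}{t\{\log(1/t)\}^{1/4}}\,dt<\infty.$$

*(ii) For $\mathcal H=C_B^d$ and each $b\in(1/4,1/2)$, there is a first step $\widehat h\in\mathcal H$ with $\|\widehat h-h_o\|_\infty\le n^{-b}$ for which every assumption of CLV's Theorem 2 other than condition 5 holds. Yet, with probability tending to one,*

$$c(\log n)^{3/4}\le\sqrt n(\widehat\theta-\theta_o)\le C(\log n)^{3/4}.$$

CLV's simulation design satisfies these assumptions when $B$ is large. The first step in (ii) maximizes the sample hit rate over a nonrandom finite list of curves, built around $h_o$. It shows that their general theorem does not extend to $\alpha=d$. It makes no claim about their local linear estimator.

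For the second example it matters that Theorem 2 allows criteria depending on the whole of $h$.

**Proposition 2.** *Suppose that $P$ has a bounded density on $\mathbb R^3$ with bounded support, and that the density is bounded away from zero on some ball. Then, for all large $n$,*

$$c\,\frac{(\log n)^{3/4}}{\sqrt n}\le E\sup_{S\text{ convex}}|P_n(S)-P(S)|\le C\,\frac{(\log n)^{3/4}}{\sqrt n}.$$

## 5 Conclusion

For $0<s<1$ and the classes $C_B^{k,w}$, CLV's entropy condition can be weakened only when $k=d/(2s)$, and Theorem 1 gives the full improvement. The lower bounds concern theories that are uniform over the nuisance class. They do not exclude root-$n$ estimation by a particular first step or by sample splitting. We have not treated $s=1$, where the proof of Lemma 2 breaks down, and we have not identified the constants in Theorem 2.

## 6 Appendix

Write $r=\alpha_*$, so that $rs=d/2$, and write $w_j=w(2^{-j})$. Concavity gives $2^jw_j\ge w_0$. Constants $c,C$ may change from line to line. They never depend on $n$, $\delta$ or the levels $j$.

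The first two lemmas serve the upper bounds. Lemma 1 is a form of the known bracketing inequality, proved here for completeness.

**Lemma 1:** *Let $\{f_t\}$ be a class of functions. Let $\mathcal A_j$, $j_0\le j\le j_1$, with $0\le j_0<j_1$, be nested partitions of its index set satisfying $\log|\mathcal A_j|\le C_02^{jd}$. For $A\in\mathcal A_j$ put*

$$\Delta_A=\sup_{t,t'\in A}|f_t-f_{t'}|,\qquad a_A=\sqrt n\,2^{-jd/2}\|\Delta_A\|_2,$$

*and suppose $\|\Delta_A\|_2<\infty$. Let $A_j(t)$ be the cell containing $t$, and let $\pi_jt$ be a fixed point of that cell. Then*

$$\begin{aligned}E\sup_t|\mathbb G_n(f_t-f_{\pi_{j_0}t})|\le{}& C\sup_t\Big\{\sum_{j=j_0}^{j_1}2^{jd/2}\|\Delta_{A_j(t)}\|_2+\sqrt n\,P\Delta_{A_{j_1}(t)}\Big\}\\&+2\sqrt n\sum_{A\in\mathcal A_{j_0}}P\Delta_A1(\Delta_A>a_A).\end{aligned}$$

**Proof.** Fix $t$ and abbreviate $f_j=f_{\pi_jt}$, $\Delta_j=\Delta_{A_j(t)}$ and $a_j=a_{A_j(t)}$. Let $\zeta(z)$ be the first $j$ with $\Delta_j(z)>a_j$, or $j_1$ if there is none. Then

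$$f_t-f_{j_0}=\sum_{j>j_0}(f_j-f_{j-1})1(\zeta\ge j)+\sum_{j\ge j_0}(f_t-f_j)1(\zeta=j).$$

For $j>j_0$, the functions $(f_j-f_{j-1})1(\zeta\ge j)$ and $\Delta_j1(\zeta=j)$ depend on $t$ only through $A_j(t)$. They are bounded by $a_{j-1}$ and have $L_2$ norm at most $\|\Delta_{j-1}\|_2$. By Bernstein's inequality and a union bound, for $u\ge1$ all these functions $g$ satisfy

$$|\mathbb G_ng|\le Cu2^{jd/2}\|\Delta_{j-1}\|_2$$

outside an event of probability at most $\sum_j4\exp(-u2^{jd})\le Ce^{-u}$. Next,

$$|\mathbb G_n(f_t-f_j)1(\zeta=j)|\le\mathbb G_n\Delta_j1(\zeta=j)+2\sqrt n\,P\Delta_j1(\zeta=j).$$

For $j_0<j<j_1$ we have $\sqrt nP\Delta_j1(\Delta_j>a_j)\le2^{jd/2}\|\Delta_j\|_2$. For $j=j_1$ we use $\sqrt nP\Delta_{j_1}$. The term $j=j_0$ is at most $\sqrt n(P_n+P)\sum_{A\in\mathcal A_{j_0}}\Delta_A1(\Delta_A>a_A)$. Integrating over $u$ gives the result. ∎

**Lemma 2:** *Let $r>d/2$ be an integer, and let $\mathcal H$ be $C_B^r$ or $C_B^{r,w}$. There are nested partitions $\mathcal A_j$, $j\ge0$, of $\mathcal H$ with $\log|\mathcal A_j|\le C2^{jd}$, and numbers $\tau_j(h)$, such that*

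$$\operatorname{diam}_\infty A_j(h)\le C2^{-jr}\tau_j(h),\qquad \sum_j\tau_j(h)^2\le C.$$

*For $C_B^{r,w}$ one also has $\sum_{j\ge2J}\tau_j(h)^2\le C(w_J^2+2^{-cJ})$ for every integer $J\ge1$. All bounds are uniform in $h$.*

**Proof.** By Whitney's extension theorem for a general modulus [Glaeser (1958)], each $h$ extends to a function supported in $[-1,2]^d$, with the same smoothness bounds up to a constant. Expand the extension in compactly supported orthogonal wavelets of regularity greater than $r+1$:

$$h=\sum_{i\ge0}2^{-ir}\sum_{\lambda\in\Lambda_i}u_{i\lambda}\psi_{i\lambda},\qquad \sigma_i^2:=2^{-id}\sum_\lambda u_{i\lambda}^2.$$

The wavelets are normalized in the supremum norm, and level $0$ includes the scaling functions. Thus $|\Lambda_i|\le C2^{id}$ and $\sum_\lambda|\psi_{i\lambda}|\le C$. The wavelet characterization of Sobolev spaces [Meyer (1992)] gives

$$\sum_i\sigma_i^2\le C\|h\|^2_{W^{r,2}},\qquad \sum_i4^i\sigma_i^2\le C\|h\|^2_{W^{r+1,2}}. \tag{6}$$

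In particular $\sum_i\sigma_i^2\le C$, and the series converges uniformly because $r>d/2$.

If $h\in C_B^{r,w}$, its mollification $\tilde h$ at scale $2^{-J}$ satisfies $\|h-\tilde h\|_{W^{r,2}}\le Cw_J$ and $\|\tilde h\|_{W^{r+1,2}}\le C2^Jw_J$. Applying the two parts of (6) to $h-\tilde h$ and $\tilde h$ gives

$$\sum_{i\ge J}\sigma_i^2\le Cw_J^2. \tag{7}$$

Put $\gamma=(2r-d)/5$. Let $\tau_j$ be the smallest integer power of $2$ that is at least $\max\{2^{-j},\sup_i2^{-\gamma|i-j|}\sigma_i\}$. Then

$$\tau_j^2\le4^{1-j}+4\sum_i4^{-\gamma|i-j|}\sigma_i^2.$$

Summing gives $\sum_j\tau_j^2\le C$. Summing over $j\ge2J$, splitting at $i=J$ and using (7) gives the tail bound.

Now let $z_{i\lambda}$ be $u_{i\lambda}/t_{ij}$ rounded toward zero, where

$$t_{ij}=\tau_j2^{(i-j)r-\gamma|i-j|}.$$

Call $(\tau_j,(z_{i\lambda})_{i,\lambda})$ the $j$th code of $h$. Two functions with the same $j$th code differ uniformly by at most $C\sum_i2^{-ir}t_{ij}\le C2^{-jr}\tau_j$.

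It remains to count the codes. There are at most $C+j$ values of $\tau_j$, and

$$\sum_\lambda|z_{i\lambda}|\le\sum_\lambda z_{i\lambda}^2\le R_{ij}:=2^{id-2r(i-j)+4\gamma|i-j|}.$$

At most $\binom{2N+\lfloor R\rfloor}{\lfloor R\rfloor}$ points of $\mathbb Z^N$ have $\ell_1$ norm at most $R$. The logarithm of this number is at most

$$\min\big\{2N\log(e+eR/(2N)),\ R\log(e+2eN/R)\big\}.$$

For $i\le j$, the first bound gives $C2^{id}(1+j-i)$. For $i>j$ we have $R_{ij}=2^{jd-\gamma(i-j)}$, and the second bound gives $C2^{jd-\gamma(i-j)}(1+i-j)$. The sum over $i$ is at most $C2^{jd}$. Let $\mathcal A_j$ classify functions by their codes $0,\dots,j$. ∎

The next two lemmas serve the lower bounds. Fix a smooth function $\phi$ with compact support in $(0,1)^d$, with $\|\phi\|_\infty=1$ and $\int\phi=0$. For a dyadic cube $Q$ of level $j$, that is, of side $2^{-j}$, let $\phi_Q$ be the copy of $\phi$ on $Q$.

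A *layer* of level $j$ is a function $g_j=\sum_Q\xi_Q\phi_Q$. Here $\xi_Q=\pm1$ on a set of *active* cubes comprising at least half of the cubes of that level, and $\xi_Q=0$ on the rest.

Suppose we are given a finite set $\mathcal J$ of levels, amplitudes $A_j>0$, and a rule that determines the active cubes from the signs chosen at earlier levels. The associated *tree* $T$ is the set of functions $h_o+\sum_{j\in\mathcal J}A_jg_j$ obtained as the signs vary. Its *nodes* are $h_o$ plus the partial sums. Note that $\log|T|\le C2^{d\max\mathcal J}$.

Partial sums vanish near the boundary of the cube. Their derivatives of order at most $k$ are therefore controlled by the modulus of continuity of their $k$th derivatives. Suppose that this modulus is always at most $Cw$ and that $h_o$ is interior. Then multiplying all amplitudes by one small constant places every node in $C_B^{k,w}$. This is the role of the factor $c$ in the amplitudes below.

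Let $G(h)$ be the centered Gaussian process with the covariance of $m(Z,\theta_o,h)-m(Z,\theta_o,h_o)$.

**Lemma 3:** *Let $m$ be exactly of order $s$. There is an integer $R$ with the following property. If the levels in $\mathcal J$ are at least $R$ apart, and all nodes lie in $\mathcal H$ and in the neighborhood where (5) holds, then*

$$E\max_{h\in T}G(h)\ge c\sum_{j\in\mathcal J}2^{jd/2}A_j^s-K\Big(\sum_{j\in\mathcal J}A_j\Big)^s.$$

**Proof.** Let $W(h)=G(h)+\xi E\{m(Z,\theta_o,h)-m(Z,\theta_o,h_o)\}$, where $\xi$ is an independent standard normal variable. The canonical distance of $W$ is the $L_2(P)$ distance between criteria. By (4), the expected maxima of $W$ and $G$ differ by at most $K(\sum A_j)^s$.

We use Talagrand (2014, Proposition 2.4.9). It states that if $t_1,\dots,t_N$ are $a$-separated in the canonical distance, and each finite set $T_p$ lies within distance $\rho$ of $t_p$, then

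$$E\max_{\cup_pT_p}W\ge(ca-C\rho)\sqrt{\log N}+\min_pE\max_{T_p}W.$$

Consider a node whose next level is $j$, with $M\ge2^{jd}/2$ active cubes. The Varshamov–Gilbert bound gives $N\ge e^{M/8}$ sign vectors that differ pairwise in at least $M/4$ places. Thus $2^{jd}/16\le\log N\le2^{jd}$.

By (5), the corresponding children are $cA_j^s$-separated. By (4), the descendants of a child lie within $K\sum_{i>j}A_i^s$ of it. Backward induction over the levels gives

$$E\max_TW\ge\sum_j2^{jd/2}\Big(cA_j^s-C\sum_{i>j}A_i^s\Big)\ge(c-C2^{-Rd/2})\sum_j2^{jd/2}A_j^s.$$

Take $R$ large. ∎

**Lemma 4:** *Let $r\ge1$ be an integer, and let $\mathcal J$ contain $J$ levels. There is a rule for the active cubes under which every partial sum $g$ of $J^{-1/2}\sum_{j\in\mathcal J}2^{-jr}g_j$ satisfies $\|D^rg\|_\infty\le C$. Here $D^rg$ is the vector of derivatives of order $r$, and $C$ depends only on $d$, $r$ and $\phi$.*

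**Proof.** Put $V_j=2^{-jr}D^rg_j$. Whatever the signs and active cubes, $V_j$ is bounded by $C$, has Lipschitz constant at most $C2^j$, and integrates to zero over each cube of level $j$. Hence $|\int V_i\cdot V_j|\le C2^{-|i-j|}$, and every partial sum satisfies

$$\int|D^rg|^2\le C_1.$$

The Lipschitz bounds also show that $D^rg$ oscillates by at most a constant $C_2$ on each cube of the next level.

Declare such a cube $Q$ active if $\sup_Q|D^rg|\le\sqrt{2C_1}+C_2$. On an inactive cube, $|D^rg|>\sqrt{2C_1}$ everywhere, so the inactive cubes have total volume at most $1/2$. The new layer leaves them unchanged, and it changes $D^rg$ by at most $C$ on the active cubes. By induction, $|D^rg|\le\sqrt{2C_1}+C_2+C$. ∎

**Proof of Theorem 1.** *(i)* We first find nested partitions of $\mathcal H$, with $\log|\mathcal A_j|\le C2^{jd}$, such that

$$\lim_{j_0\to\infty}\sup_h\sum_{j\ge j_0}2^{jd/2}\{\operatorname{diam}_\infty A_j(h)\}^s=0. \tag{8}$$

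If $k\ne r$, take successive common refinements of the partitions given by (2). The $j$th term is at most $C(2^{j(r-k)}w_j)^s$, which is summable when $I<\infty$.

If $k=r$, use Lemma 2, which applies because $s<1$. The $j$th term is at most $C\tau_j^s$. By Hölder's inequality,

$$\sum_{2^{l+1}\le j<2^{l+2}}\tau_j^s\le C2^{l(1-s/2)}\big(w_{2^l}^s+2^{-c2^l}\big).$$

Now $I<\infty$ means that $\sum_{j\ge1}j^{-s/2}w_j^s<\infty$. By Cauchy condensation the right side is summable in $l$, which proves (8).

Take products with nested partitions of $\Theta$ into at most $C2^{Cj}$ sets of diameter at most $2^{-jd/s_1}$. By (4),

$$2^{jd/2}\|\Delta_{A_j(\theta,h)}\|_2\le C2^{-jd/2}+C2^{jd/2}\{\operatorname{diam}_\infty A_j(h)\}^s. \tag{9}$$

Apply Lemma 1 with $2^{j_1d}\ge n$, so that $\sqrt nP\Delta_{A_{j_1}(t)}$ is bounded by the last term of the sum. For fixed $j_0$, the final term in Lemma 1 tends to zero as $n\to\infty$, by dominated convergence. By (8) and (9), the remaining terms are small for large $j_0$, uniformly in $n$.

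This is the finite partition criterion for asymptotic tightness [van der Vaart and Wellner (1996, Theorem 1.5.6)]. The class is therefore Donsker. Since $m$ is $L_2$-continuous, (SE) follows.

*(ii)* It suffices to find $c_1>0$ and, for every small $\delta$, a tree satisfying the assumptions of Lemma 3 with

$$\sum_jA_j\le\delta,\qquad\sum_j2^{jd/2}A_j^s\ge c_1. \tag{10}$$

Indeed, $\max_TG$ then has mean at least some $c_2>0$. Its variance is at most $K^2\delta^{2s}$, by the Gaussian Poincaré inequality. The finite dimensional central limit theorem gives $\liminf_n\Pr(\Omega_n(\delta)>c_2/2)\ge3/4$ for every small $\delta$. A sequence $\delta_n$ decreasing slowly enough then violates (SE).

If $k>r$, then $I<\infty$, so there are three cases to consider.

*Case $r-k\ge1$.* Use one large level $j$, with all cubes active and $A_j=c2^{-jk}w_j$. The nodes lie in $\mathcal H$ because $w_j\min(1,2^jt)\le w(t)$. Also $2^{jd/2}A_j^s\ge(cw_0)^s$, which gives (10).

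For the other two cases we decompose $w$. Let $q_j$ be the slope of its chord over $[2^{-j-1},2^{-j}]$. Put $q_{-1}=0$ and $\mu_j=2^{-j}(q_j-q_{j-1})\ge0$. On $[0,1]$, the function $\sum_j\mu_j\min(1,2^jt)$ is the linear interpolant of $w$ at the points $2^{-j}$. Hence

$$\sum_j\mu_j\min(1,2^jt)\le w(t),\qquad w_i=\sum_j\mu_j\min(1,2^{j-i}),\qquad\sum_j\mu_j=w_0. \tag{11}$$

Levels with zero amplitude are omitted below.

*Case $0<\beta:=r-k<1$.* By (11) and the subadditivity of $x^s$,

$$\infty=\sum_i(2^{i\beta}w_i)^s\le\sum_j(2^{j\beta}\mu_j)^s\sum_i\{2^{(i-j)\beta}\min(1,2^{j-i})\}^s\le C\sum_j(2^{j\beta}\mu_j)^s.$$

The last series diverges along some residue class modulo $R$. On that class, let all cubes be active and put $A_j=c\mu_j2^{-jk}$. The $k$th derivatives of $A_jg_j$ have modulus at most $Cc\mu_j\min(1,2^jt)$, so the nodes lie in $\mathcal H$ by (11). Now $\sum A_j<\infty$ while $\sum2^{jd/2}A_j^s=\infty$. A long finite stretch of a far tail therefore satisfies (10).

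*Case $k=r$.* Put $v_l=\sum_{2^{l+1}\le j<2^{l+2}}\mu_j$. For $2^{l+2}\le i<2^{l+3}$, (11) gives $w_i\le\sum_{l'\ge l}v_{l'}+w_02^{-2^{l+1}}$. Consequently

$$\infty=\sum_{i\ge1}i^{-s/2}w_i^s\le C+C\sum_l2^{l(1-s/2)}\sum_{l'\ge l}v_{l'}^s\le C+C\sum_l2^{l(1-s/2)}v_l^s. \tag{12}$$

For large $l$, let block $l$ consist of the $J_l\asymp2^l$ multiples of $R$ in $[2^l,2^{l+1})$. Apply the rule of Lemma 4 to each block separately, with amplitudes $A_j=cv_lJ_l^{-1/2}2^{-jr}$.

The $r$th derivatives of any partial sum within block $l$ are bounded by $Ccv_l$, and have Lipschitz constant at most $Ccv_l2^{2^{l+1}}$. Their modulus is therefore at most

$$Ccv_l\min(1,2^{2^{l+1}}t)\le Cc\sum_{2^{l+1}\le j<2^{l+2}}\mu_j\min(1,2^jt).$$

Summing over $l$ and using (11) shows that all nodes lie in $\mathcal H$. Again $\sum A_j<\infty$. Block $l$ contributes at least a constant times $2^{l(1-s/2)}v_l^s$ to $\sum2^{jd/2}A_j^s$. By (12), finitely many blocks from a far tail give (10). ∎

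**Proof of Theorem 2.** *(i)* Apply Lemma 1 to $\Theta\times\mathcal H$ with $j_0=0$, the trivial partition at level $0$, and $j_1=\lceil d^{-1}\log_2n\rceil$. The final term in that lemma is bounded by a constant. By (9),

$$E\Omega_n(\delta)\le C+C\sup_h\sum_{j=1}^{j_1}2^{jd/2}\{\operatorname{diam}_\infty A_j(h)\}^s.$$

The partitions from (2) bound the sum by $Cj_1$. If $r$ is an integer, Lemma 2 and Hölder's inequality bound it by $C\sum_{j\le j_1}\tau_j^s\le Cj_1^{1-s/2}$.

*(ii)* By monotonicity we may take $\delta=n^{-b}$. Let $\mathcal J$ be the set of multiples $j$ of $R$ with

$$n^{2sb}\le2^{jd}\le n^{1/4+sb}.$$

Since $b<1/(4s)$, it has $J\asymp\log n$ elements.

If $r$ is an integer, use the rule of Lemma 4 with $A_j=cJ^{-1/2}2^{-jr}$. The nodes lie in $C_B^r$ because the partial sums have small $r$th derivatives.

Otherwise let all cubes be active and put $A_j=c2^{-jr}$. The nodes lie in $C_B^r$ because $\sum_j2^{-j\beta}\min(1,2^jt)\le Ct^\beta$ for $\beta=r-\lfloor r\rfloor\in(0,1)$.

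In both cases $\sum A_j\le\delta$ when $c$ is small. For large $n$, Lemma 3 gives

$$E\max_TG\ge c\ell_n,\qquad L:=\log|T|\le Cn^{1/4+sb}.$$

We pass from $G$ to the sample by smoothing the maximum, as in Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2014). Let $U_i\in\mathbb R^T$ have the centered coordinates of $m(Z_i,\theta_o,h)-m(Z_i,\theta_o,h_o)$, and put $S_N=N^{-1/2}\sum_{i\le N}U_i$. Boundedness and (4) give $E\|U_1\|_\infty^3\le C\delta^{2s}$.

The function $F(x)=L^{-1}\log\sum_{h\in T}e^{Lx_h}$ lies between $\max_hx_h$ and $\max_hx_h+1$. The absolute values of its third partial derivatives sum to at most $6L^2$.

Replace the vectors $U_i$ one at a time by $(U_i'+U_i'')/\sqrt2$, formed from independent copies. The first two moments are unchanged, so Taylor's theorem gives

$$|EF(S_N)-EF(S_{2N})|\le CL^2\delta^{2s}N^{-1/2}.$$

With $T$ fixed, $EF(S_N)\to EF(G)$ by the central limit theorem and uniform integrability. Summing over $N=n,2n,4n,\dots$ yields

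$$E\max_{h\in T}\{\nu_n(\theta_o,h)-\nu_n(\theta_o,h_o)\}\ge c\ell_n-1-CL^2\delta^{2s}n^{-1/2}\ge c\ell_n-C. \tag{13}$$

Finally, let $H$ be the envelope of $m(\cdot,\theta,h)-m(\cdot,\theta_o,h_o)$, which is square integrable by (4). Replacing $Z_i$ by $Z_i'$ changes $\Omega_n(\delta)$, or the maximum in (13), by at most $n^{-1/2}\{H(Z_i)+H(Z_i')\}$. The Efron–Stein inequality shows that both have bounded variance. Chebyshev's inequality gives the statements in probability. ∎

**Proof of Proposition 1.** The density of $\varepsilon$ is bounded. Given $X$, the chance that either quote lies within $\delta$ of $h(X)$ is therefore at most $C\delta$. This gives (4) with $s=1/2$.

Choose $a,A>0$ with $\Pr(\eta_1\ge2a,\eta_2\le A)>0$, and let $-a\le u<u'\le a$. Consider the event

$$\{\eta_1\ge2a,\ \eta_2\le A,\ u\le\varepsilon+\eta_2<u'\}.$$

On it, $h_o(X)+u$ is a hit and $h_o(X)+u'$ is not. The event is independent of $X$, and has probability at least $c(u'-u)$ because the density of $\varepsilon$ is bounded below on compact sets. This proves (5). Part (i) now follows from Theorem 1, since $I=\infty$ whenever $k\le d-1$.

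For (ii), take the tree $T$ from the proof of Theorem 2, and let $\widehat h$ maximize the sample hit rate over $T$. The population moment is

$$M(\theta,h)=\int q(h(x)-h_o(x))\,dx-\theta,\qquad q(u)=E\{F_\varepsilon(u+\eta_1)-F_\varepsilon(u-\eta_2)\}.$$

Here $q''$ is bounded and $\theta_o=q(0)\in(0,1)$. In CLV's notation, $\Gamma_1=-1$ and $\Gamma_2[g]=q'(0)\int g$. Their conditions 1–4 hold with $\epsilon=1$, because $b>1/4$.

Since $\int\phi=0$, we have $\Gamma_2[h-h_o]=0$ on $T$. Their condition 6 thus reduces to the ordinary central limit theorem, and $\max_T|M(\theta_o,h)|\le Cn^{-2b}$. Hence

$$\sqrt n(\widehat\theta-\theta_o)=\max_{h\in T}\{\nu_n(\theta_o,h)-\nu_n(\theta_o,h_o)\}+O_p(1).$$

The two bounds follow from (13), Theorem 2(i) and the variance bound. They also show that $\widehat\theta$ is consistent. ∎

**Proof of Proposition 2.** For the lower bound, make an affine change of variables so that the density is bounded below on $[0,1]^2\times[-4,1]$. For $h\in C_{1/2}^2$, the set

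$$S_h=\{(x,y):x\in[0,1]^2,\ -4\le y\le h(x)-\|x\|^2\}$$

is convex. The criterion $1(z\in S_h)$ is bounded and exactly of order $1/2$ at $h_o=0$. Theorem 2(ii) applies with $d=r=2$.

For the upper bound, we may assume that $P$ is supported in the unit ball, and consider nonempty convex subsets $S$ of that ball. For $v\in[-1,1]^2$ and $x\in[-2,2]^2$, put

$$\varphi_S(v)=\sup_{z\in S}\langle z,(v,1)\rangle,\qquad h_S(x)=\max_{v\in[-1,1]^2}\{\langle x,v\rangle-\varphi_S(v)-\tfrac12\|v\|^2\}.$$

As the conjugate of a strongly convex function, $h_S$ has a $1$-Lipschitz gradient. After rescaling the square, it therefore lies in a fixed ball $C_B^2$.

At each $v$, the function $\varphi_S+\frac12\|\cdot\|^2$ has a subgradient in $[-2,2]^2$. So it equals $\max_{x\in[-2,2]^2}\{\langle x,v\rangle-h_S(x)\}$, and consequently

$$\|\varphi_S-\varphi_{S'}\|_\infty\le\|h_S-h_{S'}\|_\infty.$$

The function $\varphi_S$ is the support function of $S$ on one face of $[-1,1]^3$. Repeating the construction on all faces gives functions $h_S^1,\dots,h_S^6$. The Hausdorff distance between $S$ and $S'$ is then at most $\max_e\|h_S^e-h_{S'}^e\|_\infty$.

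Partition the sets according to the cells of these six functions in Lemma 2. If a cell containing $S$ has Hausdorff diameter $\delta$, its indicators differ only within distance $\delta$ of the boundary of $S$. That region has volume at most $C\delta$. Hence

$$2^j\|\Delta_{A_j(S)}\|_2\le C\sum_{e=1}^6\tau_j(h_S^e)^{1/2}.$$

Lemma 1, applied as in the proof of Theorem 2(i), gives $E\sup_S|\mathbb G_n1_S|\le C(\log n)^{3/4}$. ∎
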